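# Low dimension or concentration: a geometric characterization of blind noise estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A blind denoiser must infer the Gaussian noise level from one noisy vector in $\mathbb R^d$. Low intrinsic dimension and concentration of measure are known to make this possible, and both are inherited by 1-Lipschitz images of the signal law. We prove that there is no third mechanism with this stability. For every law $P$ of intrinsic dimension $O(d)$, the largest minimax mean-squared error among its 1-Lipschitz images is, up to constants,
$$
\frac1d+\frac{\operatorname{Var}k_P(X)+\mathbb E[k_P(X)]\,S_P}{d^2}.
$$
Here $k_P$ is a local intrinsic dimension and $S_P$ is the largest variance of a truncated 1-Lipschitz function. This determines the minimax rate of every class of such laws that is closed under contractions. The lower bound holds for all laws. Its proof turns an arbitrary distribution, by a contraction, into a signal that imitates a Gaussian variance mixture.

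## 1 Introduction

Diffusion models usually tell their denoiser how much noise its input contains. They often work nearly as well when this information is withheld (Sun et al., 2025; Kadkhodaie et al., 2026). The leading explanation is that a high-dimensional sample reveals its own noise level.

Shen (2026) isolated the statistical problem behind this explanation. The law $P$ is known, and one must estimate $a$ from a single draw of
$$
Y=X+\sqrt a\,Z,\qquad X\sim P,\quad Z\sim\mathcal N(0,I_d).
$$
When the support of $P$ has metric entropy $k$, the minimax mean-squared error is $d^{-1}+k^2d^{-2}$ up to logarithms. When $P$ is strongly log-concave with fixed curvature, it is of order $d^{-1}$. Shen left open the problem of characterizing the properties of $P$ that permit estimation.

These two results have a feature in common. The first uses a covering bound and the second a Poincaré inequality, and each hypothesis survives any *contraction* (1-Lipschitz map) of the data. Such stability is useful because diffusion models are run on filtered and encoded data. Some requirement of this kind is also needed for a geometric answer: every law of bounded energy becomes easy after an arbitrarily small linear distortion (Proposition 3.5). This leads to the question:

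> *Among all properties inherited by contractions, which ones allow the noise level to be estimated, and how accurately?*

### 1.1 Our Contributions

**A formula for the minimax rate.** We attach to each law $P$ an explicit quantity $\vartheta(P)$, defined from masses of balls and variances of Lipschitz functions. Every law has a contraction with minimax risk $\gtrsim\vartheta(P)$. If the intrinsic dimension is $O(d)$, every contraction has risk $\lesssim\vartheta(P)$. No logarithms are lost (Theorem 3.1).

**There are only two mechanisms.** If a contraction-stable property guarantees consistent estimation, then the laws satisfying it must have intrinsic dimension $o(d)$ or concentrate at scale $o(\sqrt d)$ (Corollary 3.2). If the data may also be pooled with a single point, low intrinsic dimension is necessary and sufficient (Corollary 3.3).

**Generative priors.** For $L$-Lipschitz generators with $m$ Gaussian latent variables, the minimax rate is $d^{-1}+\kappa\min\{L^2,\kappa\}d^{-2}$, where $\kappa=m\log(eL)$ (Corollary 3.4). The two previously known rates are its endpoints.

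**Proof ideas.** The main work is the lower bound, which must find a hard instance among the contractions of a *given* law. We make the law subgaussian at each local scale by projecting it in convex order, and show that this projection does not collapse it. A random cubic map then converts it into imitation white noise whose variance we can prescribe as a function of the signal.

### 1.2 Prior Work

**Blind noise estimation.** The closest work is Shen (2026). Its lower bound approximates a Gaussian variance mixture by a specially chosen point cloud, and shows that the bound of Kadkhodaie et al. (2026) is essentially tight. We keep the variance mixture as the obstruction and prove that it can be produced from any law.

Other sufficient conditions include proximity to a subspace (Helbling et al., 2026) and concentration of the signal energy (Chávez, 2026); see also Sahraee-Ardakan et al. (2026). Those two conditions are not preserved by nonlinear contractions. Chávez also asks whether geometric hypotheses persist in latent representations.

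**Metric measure geometry.** Ordering measures by contractions is due to Gromov (1999). Our $S_P$ is a truncated form of the spread constant of Alon, Boppana and Spencer (1998). Our local dimension comes from the prior-mass condition of Ghosal, Ghosh and van der Vaart (2000).

**Soft covering and random encoders.** Imitating a channel output with a random codebook goes back to Wyner (1975). Polynomial encoders appear in Sourlas (1989). Bereyhi et al. (2023) study how strictly nonlinear Gaussian encoders hide their input, and Niles-Weed and Zadik (2020) relate such thresholds to the tails of overlaps. An arbitrary law need not have suitable overlaps. We create them using random Fourier features (Rahimi and Recht, 2007) and a theorem of Gozlan and Juillet (2020).

**Concentration of information.** Comparing a log-likelihood with its entropy is a standard idea; see Bobkov and Madiman (2011). Our upper bound combines it with the normalizing integral of Shtarkov (1987) and bounds the fluctuations geometrically.

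## 2 Background

### 2.1 Statistical formulation

Fix $\mathcal A=[a_0,a_1]$ with $0<a_0<a_1$. Let $\gamma_{x,a}$ denote both $\mathcal N(x,aI_d)$ and its density. Let $P_a=P*\gamma_{0,a}$, with density $p_a$. Define
$$
\mathcal R(P)=\inf_{\hat a}\sup_{a\in\mathcal A}\mathbb E_{Y\sim P_a}(\hat a(Y)-a)^2,
\qquad
\mathcal R^\star(P)=\sup_{\varphi}\mathcal R(\varphi_\#P),
$$
where $\varphi$ ranges over contractions of $\mathbb R^d$ into itself. The estimator knows the signal law, including $\varphi$. Estimating the precision $1/a$, as in Shen (2026), changes these risks only by constants.

If a class $\mathcal P$ is closed under contractions, then
$$
\sup_{P\in\mathcal P}\mathcal R(P)=\sup_{P\in\mathcal P}\mathcal R^\star(P).
$$
Computing $\mathcal R^\star$ for individual laws therefore solves the minimax problem for all such classes.

Implicit constants may depend on $\mathcal A$. Any further dependence is shown by a subscript.

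### 2.2 Local dimension and spread

With $B(x,r)$ the closed Euclidean ball, set
$$
r_P(x)=\min\{r\ge0:\ P(B(x,r))\ge e^{-r^2}\},\qquad
k_P(x)=\min\{r_P(x)^2,d\},\qquad
\bar k_P=\mathbb E_P k_P(X).
$$
We call $k_P(x)$ the *local intrinsic dimension*. It equals $k$ at each atom of the uniform law on $e^k$ well-separated points, for $k\le d$. The *spread* of $P$ is
$$
S_P=\sup\big\{\operatorname{Var}_P u:\ u\text{ is 1-Lipschitz},\ 0\le u\le \bar k_P^{1/2}\big\}.
$$

For upper bounds we assume that, for some $K\ge1$,
$$
P\{r_P(X)^2\le Kd\}\ge\tfrac12. \tag{H}
$$
This is the analogue of the assumption $k\lesssim d$ in Shen (2026), and it requires no moments. If $\mathbb E\|X-\mathbb EX\|^2\le K'd$, then (H) holds with $K=\max\{8K',1\}$, because a ball of radius $\sqrt{2K'd}$ carries half the mass.

## 3 Results

### 3.1 The characterization

Define
$$
\vartheta(P)=\frac1d+\frac{\operatorname{Var}_P k_P+\bar k_P S_P}{d^2}.
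$$

**Theorem 3.1 (Minimax risk under contractions).** *For every $d\ge1$ and every probability measure $P$ on $\mathbb R^d$,*
$$
\mathcal R^\star(P)\gtrsim\vartheta(P).
$$
*If $P$ satisfies (H), then also $\mathcal R^\star(P)\lesssim_K\vartheta(P)$. Hence every contraction-closed class $\mathcal P$ of laws satisfying (H) has minimax rate*
$$
\sup_{P\in\mathcal P}\mathcal R(P)\asymp_K\sup_{P\in\mathcal P}\vartheta(P).
$$

Noise can thus be concealed in two ways. The local dimension may fluctuate, or the law may be both high-dimensional and spread out.

Covering complexity $k\lesssim d$ gives $\vartheta(P)\lesssim d^{-1}+k^2d^{-2}$. A Poincaré constant $1/\alpha$ gives $\vartheta(P)\lesssim d^{-1}+\bar k_P/(\alpha d^2)$. The theorem therefore yields the first upper rate of Shen (2026) without logarithms, and the second for fixed $\alpha$ (Appendix D.1). It does not recover the dependence on $\alpha$ as $\alpha\to0$.

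**Proof sketch.** Call $f:\mathbb R^d\to\mathbb R$ *admissible* if it is 1-Lipschitz and $0\le f\le\sqrt{k_P}$. The numerator of the second term of $\vartheta(P)$ is comparable to
$$
W_P=\sup\{\operatorname{Var}_P(f^2):\ f\text{ admissible}\}.
$$
Given a nearly optimal $f$, we construct a contraction whose output acts like extra Gaussian noise of variance proportional to $f(X)^2/d$. This forces an error of order $W_P/d^2$. In the other direction, the conditional mean of the log-likelihood given $X$ is, after truncation, an affine function of some admissible $f^2$. The proofs are in Appendices B and C.

### 3.2 Consequences

Let
$$
\delta(P)=\frac{\bar k_P}{d},\qquad
\omega(P)=\frac1d\sup\big\{\operatorname{Var}_Pu:\ u\text{ is 1-Lipschitz},\ 0\le u\le\sqrt d\big\}.
$$
The condition $\omega\to0$ says that 1-Lipschitz functions fluctuate by $o(\sqrt d)$ in probability.

**Corollary 3.2 (Dichotomy).** *Let $P^{(d)}$ be laws on $\mathbb R^d$, with $d\to\infty$. If $\mathcal R^\star(P^{(d)})\to0$, then*
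$$
\min\{\delta(P^{(d)}),\omega(P^{(d)})\}\to0.
$$
*The converse holds when (H) is satisfied with a fixed $K$.*

**Corollary 3.3 (Pooling).** *For every law $P$, without assumption (H),*
$$
\sup_{z\in\mathbb R^d}\mathcal R^\star\big(\tfrac12P+\tfrac12\delta_z\big)\asymp\frac1d+\frac{\mathbb E_P\,k_P(X)^2}{d^2}.
$$

So once pooling is allowed, the rate of Kadkhodaie et al. (2026) is exact for each starting law.

**Corollary 3.4 (Generative priors).** *Let $m\ge1$, $L\ge1$ and $\kappa=m\log(eL)\le d$. Let $\mathcal G$ consist of the images of $\mathcal N(0,I_m)$ under $L$-Lipschitz maps into $\mathbb R^d$. Then*
$$
\sup_{P\in\mathcal G}\mathcal R(P)\asymp\frac1d+\frac{\kappa\min\{L^2,\kappa\}}{d^2}.
$$

The last result explains why we characterize $\mathcal R^\star$ and not $\mathcal R$.

**Proposition 3.5 (The risk of one law is unstable).** *Let $d\ge2$, $\eta\in(0,1)$ and $\mathbb E_P\|X\|^4\le K^2d^2$. There is a linear map $\Phi$ with $(1-\eta)\|x\|^2\le\|\Phi x\|^2\le\|x\|^2$ for all $x$ such that $\mathcal R(\Phi_\#P)\lesssim_K 1/(\eta^2d)$.*

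For example, $P=\frac12\delta_0+\frac12\gamma_{0,a_1-a_0}$ has $\mathcal R(P)\gtrsim1$, since $P_{a_0}$ and $P_{a_1}$ share half their mass. An almost isometric copy of it has risk $O(1/d)$.

## 4 Techniques

### 4.1 Upper-bound techniques

**Information is the square of a Lipschitz function.** Consider $g(x)=\mathrm{KL}(\gamma_{x,a}\|P_a)$. It is nonnegative and its Hessian is at most $I_d/a$, so $\sqrt{2ag}$ is 1-Lipschitz. The definition of $r_P$ gives $g\lesssim r_P^2$. Together these facts bound the variance of the log-likelihood by $O(d+W_P)$, after truncation.

**The estimator.** We use the *value* of the maximized likelihood. Its negative logarithm is close to the entropy of the observation, which increases in $a$ with slope at least of order $d$. Inverting this function gives the result.

### 4.2 Lower-bound techniques

**Random Lipschitz encoders.** Independent Gaussian codewords do not define a Lipschitz map on a general support. We use instead
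$$
\varphi(x)=\frac{\varepsilon f(x)}{\sqrt d}\,G(\Psi(x)),
$$
where $\Psi$ takes values in a sphere and $G$ is a Gaussian cubic polynomial map. In a region of local dimension about $\rho^2$, the distance of the noisy output from white noise is governed by
$$
\mathbb E\exp(b\rho^2q^3),\qquad q=\langle\Psi(X),\Psi(X')\rangle,
$$
for a small constant $b$. This is close to one if $q$ is subgaussian at scale $1/\rho$.

**Obtaining subgaussian overlaps.** Local dimension only says that very close pairs are rare. It does not control moderate correlations, which arise from clusters and from long low-dimensional directions. We remove these all at once by projecting onto the laws dominated by a Gaussian in convex order. This projection is realized by a contraction, and its image is subgaussian.

The key point is that the image keeps norm of order $\rho$. If a fixed fraction of the mass collapsed, Sudakov's inequality would give a better coupling on that fraction and contradict optimality. We carry this out at each scale of $r_P$ and join the resulting maps.

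## 5 Conclusion

Among properties stable under contractions, blind noise estimation requires low dimension or concentration. Under (H), Theorem 3.1 gives the exact trade-off between them.

When the intrinsic dimension is much larger than $d$, our lower bound remains valid, but the constant in the upper bound grows exponentially in $K$. A matching formula there, which would cover vanishing noise levels, is open. Our estimator also uses the exact signal law, and we make no claim about its computational cost.

## A Preliminaries

### A.1 Geometric identities

The mass $P(B(x,r))$ is nondecreasing and right-continuous in $r$, and tends to one. Hence the minimum defining $r_P(x)$ exists, and
$$
P(B(x,t))<e^{-t^2}\qquad\text{for }0\le t<r_P(x). \tag{A.1}
$$
Since $B(x,r)\subseteq B(x',r+\|x-x'\|)$, the function $r_P$ is 1-Lipschitz. In particular $\sqrt{k_P}$ is admissible. We often use $\operatorname{Var}u(X)=\frac12\mathbb E(u(X)-u(X'))^2$ for independent copies $X,X'$.

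**Lemma A.1 (Monotonicity).** *If $\varphi$ is a contraction, then $W_{\varphi_\#P}\le W_P$. If $P$ satisfies (H), so does $\varphi_\#P$.*

*Proof.* The map $\varphi$ sends $B(x,r)$ into $B(\varphi(x),r)$, so $r_{\varphi_\#P}(\varphi(x))\le r_P(x)$. This preserves (H). It also shows that $f\circ\varphi$ is admissible for $P$ whenever $f$ is admissible for $\varphi_\#P$. ∎

**Lemma A.2 (Two forms of the rate).** *With absolute constants, $W_P\asymp\operatorname{Var}_Pk_P+\bar k_PS_P$.*

*Proof.* We drop the subscript $P$. For admissible $f$, write $f^2=\min\{f,\bar k^{1/2}\}^2+(f^2-\bar k)_+$. The first term has variance at most $4\bar kS$. The second lies between $0$ and $(k-\bar k)_+$. Thus $W\le8\bar kS+2\operatorname{Var}k$.

Taking $f=\sqrt k$ gives $\operatorname{Var}k\le W$. Now let $u$ be as in the definition of $S$. Put $v=(\bar k^{1/2}+u)/2$ and $f=\min\{v,\sqrt k\}$. Then $f$ is admissible and $0\le v^2-f^2\le(\bar k-k)_+$. Also $|v(x)^2-v(x')^2|\ge\frac12\bar k^{1/2}|u(x)-u(x')|$. Therefore
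$$
\tfrac14\bar k\operatorname{Var}u\le\operatorname{Var}(v^2)\le2W+2\operatorname{Var}k\le4W. \qquad∎
$$

### A.2 Results used from the literature

Here $\gamma$ is the standard Gaussian measure on $\mathbb R^n$, and $\nu,\nu'$ are laws with finite second moments.

**(F1) Extension** (Kirszbraun, 1934). A contraction from a subset of $\mathbb R^d$ to $\mathbb R^d$ extends to a contraction on $\mathbb R^d$.

**(F2) Projection in convex order** (Gozlan and Juillet, 2020, Theorem 1.2). Some coupling $(V,Z)$ of $\nu$ and $\nu'$ minimizes $\mathbb E\|V-\mathbb E[Z\mid V]\|^2$. For this coupling, $\mathbb E[Z\mid V]=T(V)$ almost surely, where $T:\mathbb R^n\to\mathbb R^n$ is a contraction.

**(F3) Kantorovich duality** (Villani, 2003, Theorem 1.3, with quadratic cost). The supremum of $\mathbb E\langle M,Z\rangle$ over couplings of $M\sim\nu$ and $Z\sim\nu'$ equals the infimum of $\int\beta\,d\nu+\int\alpha\,d\nu'$. The infimum is over continuous integrable functions with $\beta(m)+\alpha(z)\ge\langle m,z\rangle$ everywhere.

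**(F4) Sudakov's inequality** (Vershynin, 2018). Let $\mathcal K$ be bounded and nonempty, and set $\sigma_{\mathcal K}(z)=\sup_{m\in\mathcal K}\langle m,z\rangle$. If covering $\mathcal K$ requires $N$ balls of radius $t$, then $\int\sigma_{\mathcal K}\,d\gamma\ge ct\sqrt{\log N}$ for an absolute $c>0$.

**(F5) Entropy power inequality** (Cover and Thomas, 2006). Let $h$ denote differential entropy on $\mathbb R^d$, and let $N(Y)=e^{2h(Y)/d}/(2\pi e)$. For an independent standard Gaussian $Z$, we have $N(Y+\sqrt tZ)\ge N(Y)+t$ when both entropies are finite.

We also use the Gaussian Poincaré inequality $\operatorname{Var}_\gamma u\le\int\|\nabla u\|^2d\gamma$, and the fact that a $d\times d$ standard Gaussian matrix has norm at most $3\sqrt d$ with probability at least $1-e^{-d/2}$.

## B Proof of the Lower Bound

### B.1 A subgaussian image that does not collapse

**Lemma B.1.** *There are absolute constants $c_0\in(0,1/20]$ and $\rho_0\ge2$ with the following property. Suppose $\rho_0\le\rho\le\sqrt d$ and $\mu$ is a law on $\mathbb R^d$ with*
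$$
\mu^{\otimes2}\{\|x-x'\|\le\rho/2\}\le e^{-\rho^2/8}.
$$
*Then there is a 3-Lipschitz map $\psi:\mathbb R^d\to\mathbb R^{2d}$ such that*
$$
\int e^{\langle v,\psi\rangle}d\mu\le e^{\|v\|^2/2}\quad\text{for all }v,
\qquad
\mu\{\|\psi\|<c_0\rho\}\le\tfrac1{40}.
$$

*Proof.* **Folding onto a sphere.** Let $g_1,\dots,g_d$ be independent standard Gaussian vectors, and set
$$
F(x)=\frac\rho{\sqrt d}\Big(\cos\frac{\langle g_l,x\rangle}\rho,\ \sin\frac{\langle g_l,x\rangle}\rho\Big)_{l\le d}.
$$
Then $\|F\|=\rho$ and $\|F(x)-F(x')\|^2\le d^{-1}\sum_l\langle g_l,x-x'\rangle^2$. So $F$ is 3-Lipschitz with probability greater than $1/2$.

If $\|x-x'\|>\rho/2$, then $\rho^{-2}\langle F(x),F(x')\rangle$ is an average of $d$ independent variables in $[-1,1]$. Their mean is $e^{-\|x-x'\|^2/(2\rho^2)}<0.885$. By Hoeffding's inequality, the average exceeds $0.95$ with probability at most $e^{-d/500}$. When it does not, $\|F(x)-F(x')\|>0.3\rho$.

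Since $\rho^2\le d$, Markov's inequality gives a 3-Lipschitz realization of $F$ for which $\nu=F_\#\mu$ satisfies
$$
\nu^{\otimes2}\{\|v-v'\|\le0.3\rho\}\le4e^{-\rho^2/500}. \tag{B.1}
$$

**Projection.** Apply (F2) to $\nu$ and the standard Gaussian $\gamma$ on $\mathbb R^{2d}$, obtaining $(V,Z)$ and $T$. Put $\psi=T\circ F$. Conditional Jensen's inequality gives the exponential moment bound.

Let $E=\{v:\|T(v)\|<c_0\rho\}$, and suppose for contradiction that $\nu(E)>1/40$. Let $\nu_E$ and $\gamma_E$ be the laws of $V$ and $Z$ given $V\in E$. Then $\nu_E\le40\nu$ and $\gamma_E\le40\gamma$. Let $\lambda$ be the image of $\nu_E$ under $v\mapsto v-T(v)$. It is supported in $B(0,2\rho)$.

**Optimality bounds the correlation from above.** Take any coupling $(V',Z')$ of $\nu_E$ and $\gamma_E$, and use it in place of $(V,Z)$ on the event $V\in E$. This gives another coupling of $\nu$ and $\gamma$. Its conditional mean $T'$ equals $T$ off $E$, and equals $\mathbb E[Z'\mid V'=\cdot\,]$ on $E$.

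Mixtures of the two couplings have conditional means $T+t(T'-T)$ for $0\le t\le1$. Differentiating the objective in (F2) at $t=0$ gives $\mathbb E\langle V-T(V),T'(V)-T(V)\rangle\le0$. With $M=V'-T(V')$, this says
$$
\mathbb E\langle M,Z'\rangle\le\mathbb E\langle M,T(V')\rangle\le2c_0\rho^2. \tag{B.2}
$$
Every coupling of $\lambda$ and $\gamma_E$ arises in this way, by drawing $V'$ from its conditional law given $M$.

**Entropy bounds the correlation from below.** By (B.1) and $c_0\le1/20$,
$$
\lambda^{\otimes2}\{\|m-m'\|\le\rho/5\}\le6400\,e^{-\rho^2/500}.
$$
If a set $\mathcal K\subseteq B(0,2\rho)$ with $\lambda(\mathcal K)\ge1/2$ is covered by $N$ balls of radius $\rho/10$, then Cauchy–Schwarz makes the left side at least $1/(4N)$. For $\rho_0$ large, (F4) therefore gives
$$
\int\sigma_{\mathcal K}\,d\gamma\ge2c_1\rho^2,
$$
where $c_1>0$ is absolute and does not depend on $c_0$.

For every nonempty $\mathcal K\subseteq B(0,2\rho)$, the function $\sigma_{\mathcal K}$ is $2\rho$-Lipschitz and has nonnegative $\gamma$-mean. The Poincaré inequality and $\gamma_E\le40\gamma$ give
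$$
\int\sigma_{\mathcal K}\,d\gamma_E\ge\int\sigma_{\mathcal K}\,d\gamma-13\rho.
$$

Now let $\alpha,\beta$ be feasible in (F3) for $\lambda$ and $\gamma_E$. For $m\in B(0,2\rho)$, put
$$
\mathcal K(m)=\{m'\in B(0,2\rho):\beta(m')\le\beta(m)\}.
$$
Then $\beta(m)+\alpha(z)\ge\sigma_{\mathcal K(m)}(z)$. The points $m$ with $\lambda(\mathcal K(m))\ge1/2$ have $\lambda$-measure at least $1/2$. Integrating against $\lambda\otimes\gamma_E$ gives
$$
\int\beta\,d\lambda+\int\alpha\,d\gamma_E\ge c_1\rho^2-13\rho.
$$
By (F3) and (B.2), $c_1\rho^2-13\rho\le2c_0\rho^2$. This is false for $c_0=\min\{c_1/4,1/20\}$ and $\rho_0>26/c_1$. ∎

### B.2 Joining the scales

Write $\bar r=\sqrt{k_P}$. The auxiliary law $P'$ below will protect the rare points that may carry most of a variance.

**Lemma B.2.** *Let $d$ exceed an absolute constant, and let $P,P'$ be laws with $P/2\le P'\le d\cdot P$. There are at most $2+\log d$ disjoint Borel sets $A_j$, numbers $\rho_j\ge d^{1/4}/e$, and a map $\Psi$ from $\bigcup_jA_j$ to the unit sphere of $\mathbb R^{2d}$ such that:*

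1. *$P'\big(\{\bar r>d^{1/4}\}\setminus\bigcup_jA_j\big)\le1/8$, and $\bar r\le e\rho_j$ on $A_j$.*
2. *$\min\{\bar r(x),\bar r(x')\}\,\|\Psi(x)-\Psi(x')\|\le C_1\|x-x'\|$ for an absolute constant $C_1$.*
3. *$P\{x\in A_j:\langle\Psi(x),v\rangle\ge t\}\le2e^{-c_0^2\rho_j^2t^2/2}$ for all unit vectors $v$ and all $t\ge0$.*

*Proof.* For $u\in[0,1)$ and $j\in\mathbb Z$, set $\rho_j=e^{j+u}$ and
$$
L_j=\{x:\ \bar r(x)>d^{1/4},\ \ \rho_j\le\bar r(x)\le e^{19/20}\rho_j\}.
$$
By averaging, we can choose $u$ so that these layers miss at most $1/20$ of $P'$-mass inside $\{\bar r>d^{1/4}\}$. A nonempty layer has $d^{1/4}/e\le\rho_j\le\sqrt d$, so there are at most $2+\log d$ of them. Discard those with $P'(L_j)<1/d$. For large $d$, this loses at most another $1/20$.

For a remaining layer, $\mu_j=P'(\cdot\mid L_j)$ is at most $d^2P$. By (A.1), for $x\in L_j$ and large $d$,
$$
\mu_j(B(x,\rho_j/2))\le d^2e^{-\rho_j^2/4}\le e^{-\rho_j^2/8}.
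$$
Lemma B.1 supplies a map $\psi_j$. Define
$$
A_j=L_j\cap\{\|\psi_j\|\ge c_0\rho_j\},\qquad \Psi=\psi_j/\|\psi_j\|\ \text{ on }A_j.
$$
The total mass lost is at most $\frac1{20}+\frac1{20}+\frac1{40}=\frac18$, which proves 1.

Within $A_j$, the map $\Psi$ is $6/(c_0\rho_j)$-Lipschitz. For points in different layers, $\|\Psi(x)-\Psi(x')\|\le2$ and
$$
\|x-x'\|\ge|\bar r(x)-\bar r(x')|\ge\tfrac1{20}\min\{\bar r(x),\bar r(x')\}.
$$
This proves 2.

Finally, $P\le2\mu_j$ on $L_j$, and the event in 3 implies $\langle\psi_j,v\rangle\ge c_0\rho_jt$. Chernoff's bound proves 3. ∎

### B.3 Lipschitz soft covering

Let $\mathcal A'=[(a_0+a_1)/2,a_1]$. We compare signals at a common *total* variance $\tau\in\mathcal A'$.

**Proposition B.3.** *There are $\varepsilon\in(0,1]$ and $d_0$, depending only on $\mathcal A$ and with $\varepsilon^2\le(a_1-a_0)/2$, such that the following holds for $d\ge d_0$.*

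*Let $P,P'$ be as in Lemma B.2. Let $f$ be admissible and vanish on $\{\bar r\le d^{1/4}\}$, and put $s=\varepsilon^2f^2/d$. Then there are a Borel set $A$ with $P'(A)\ge7/8$ and a random map $\varphi:A\to\mathbb R^d$ that is a contraction with probability at least $3/4$. Moreover, for each $\tau\in\mathcal A'$ and each Borel set $E\subseteq A$, the measure*
$$
M_{E,\tau}=\int_E\gamma_{\varphi(x),\,\tau-s(x)}\,P(dx)
$$
*satisfies*
$$
\mathbb E\,\big\|M_{E,\tau}-P(E)\gamma_{0,\tau}\big\|_{L^1}\le\frac{P(E)}{100}+\frac1{d^2}. \tag{B.3}
$$

*Proof.* **Construction.** Take $A=\{f=0\}\cup\bigcup_jA_j$, which has $P'$-mass at least $7/8$. Let $\Gamma$ be a $d\times2d\times2d\times2d$ array of independent standard Gaussians, viewed as a four-linear form. Let $G(v)=\Gamma(\cdot,v,v,v)\in\mathbb R^d$. Define
$$
\varphi(x)=\sqrt{s(x)}\;G(\Psi(x))\quad\text{on }\textstyle\bigcup_jA_j,
$$
and $\varphi=0$ on the rest of $A$.

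**Lipschitz constant.** The supremum of $|\Gamma|$ over four unit vectors is at most twice its maximum over $1/8$-nets of the four spheres. These nets give at most $17^{7d}$ quadruples. By a union bound, the supremum is at most $C_2\sqrt d$ with probability at least $3/4$, for an absolute $C_2$. On this event, all unit vectors $v,v'$ satisfy
$$
\|G(v)\|\le C_2\sqrt d,\qquad\|G(v)-G(v')\|\le3C_2\sqrt d\,\|v-v'\|.
$$
Let $x,x'\in A$ with $f(x')\le f(x)$, so that $f(x')\le\min\{\bar r(x),\bar r(x')\}$. By Lemma B.2(2),
$$
\|\varphi(x)-\varphi(x')\|\le\varepsilon C_2|f(x)-f(x')|+3\varepsilon C_2f(x')\|\Psi(x)-\Psi(x')\|\le\varepsilon C_2(1+3C_1)\|x-x'\|.
$$
The term involving $\Psi$ is absent if $f(x')=0$. We take $\varepsilon\le1/(C_2(1+3C_1))$.

**Second moment.** Put $b=c_0^2/4$, and require also $\varepsilon^2\le a_0b/(2e^2)$. Suppose first that $E\subseteq A_j$, and write $\rho=\rho_j$. For $x,x'\in E$, let $q=\langle\Psi(x),\Psi(x')\rangle$. With independent standard Gaussians $Z,Z'$, consider the pair
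$$
\varphi(x)+\sqrt{\tau-s(x)}\,Z,\qquad\varphi(x')+\sqrt{\tau-s(x')}\,Z'.
$$
After averaging over $\Gamma$, its $d$ coordinate pairs are independent centered Gaussians with variances $\tau$ and correlation
$$
\theta=\frac{\sqrt{s(x)s(x')}\;q^3}{\tau},\qquad|\theta|\le\tfrac12.
$$
In particular $\mathbb EM_{E,\tau}=P(E)\gamma_{0,\tau}$. Evaluating the joint density on the diagonal gives
$$
\mathbb E\int\frac{\gamma_{\varphi(x),\tau-s(x)}\,\gamma_{\varphi(x'),\tau-s(x')}}{\gamma_{0,\tau}}\,dy
=\left(\int_{\mathbb R}\frac{e^{-y^2/(1+\theta)+y^2/2}}{\sqrt{2\pi(1-\theta^2)}}\,dy\right)^{d}=(1-\theta)^{-d}.
$$
By Cauchy–Schwarz,
$$
\Big(\mathbb E\big\|M_{E,\tau}-P(E)\gamma_{0,\tau}\big\|_{L^1}\Big)^2\le\iint_{E\times E}\big[(1-\theta)^{-d}-1\big]\,P(dx)P(dx'). \tag{B.4}
$$

**Bounding the overlaps.** The integrand is nonpositive for $q\le0$. For $q>0$, the bound $f\le e\rho$ gives
$$
(1-\theta)^{-d}\le e^{2d\theta}\le e^{b\rho^2q^3}.
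$$
If $0<q\le\rho^{-3/4}$, the integrand is therefore at most $\rho^{-1/4}$.

If $q>\rho^{-3/4}$, the integrand is at most $e^\xi$, where $\xi=b\rho^2q_+^2$ exceeds $u_0=b\sqrt\rho$. For fixed $x'$ and $u>0$, Lemma B.2(3) gives $P\{x\in A_j:\xi\ge u\}\le2e^{-2u}$. Hence
$$
\int_{A_j}e^\xi\,\mathbf 1\{\xi>u_0\}\,P(dx)\le2e^{-u_0}+\int_{u_0}^\infty2e^{-u}\,du=4e^{-u_0}.
$$
Substituting in (B.4) and taking square roots,
$$
\mathbb E\big\|M_{E,\tau}-P(E)\gamma_{0,\tau}\big\|_{L^1}\le\rho^{-1/8}P(E)+2e^{-b\sqrt\rho/2}.
$$

For general $E\subseteq A$, sum this bound over the sets $E\cap A_j$. The rest of $E$ contributes no error, because $\varphi$ and $s$ vanish there. There are at most $2+\log d$ terms, each with $\rho_j\ge d^{1/4}/e$. So (B.3) holds for large $d$. ∎

### B.4 From soft covering to risk

Every law satisfies $\mathcal R(P)\gtrsim1/d$ (Shen, 2026, Proposition B.1). By Lemma A.2, it remains to prove $\mathcal R^\star(P)\gtrsim W_P/d^2$. Since $W_P\le d^2$, we may assume that $d$ exceeds any constant depending on $\mathcal A$, and that $W_P\ge64d$.

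**Choice of amplitude.** Choose an admissible $f_0$ with $\operatorname{Var}(f_0^2)\ge W_P/2$, and set $f=(f_0-d^{1/4})_+$. This function is admissible and vanishes on $\{\bar r\le d^{1/4}\}$. For $u\ge v\ge0$ and $t>0$, comparing derivatives on $[2t,\infty)$ gives
$$
u^2-v^2\le2\big[(u-t)_+^2-(v-t)_+^2\big]+4t^2.
$$
Thus $\operatorname{Var}(f_0^2)\le8\operatorname{Var}(f^2)+16d$, and $\operatorname{Var}(f^2)\ge W_P/32$.

Let $m$ be a median of $f^2$. For some sign $\varsigma\in\{-1,1\}$,
$$
V:=\mathbb E_P\big(\varsigma(f^2-m)\big)_+^2\ge W_P/64\ge d.
$$
Set $w=(\varsigma(f^2-m))_+^2/V$, so that $w\le d$ and $\mathbb E_Pw=1$. Apply Proposition B.3 with $P'=\frac12(1+w)P$. The resulting set $A$ satisfies $P(A^c)\le1/4$ and $\int_{A^c}w\,dP\le1/4$.

Define $s_*=\varepsilon^2m/d$ and $D(x)=\varsigma(s(x)-s_*)$, and let
$$
E_0=A\cap\{D\le0\},\qquad E_t=A\cap\{D\ge2t\}\quad(t>0).
$$
Then $P(E_0)\ge1/4$. Since $|D|\le1$,
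$$
J:=\int_0^12tP(E_t)\,dt=\frac14\int_AD_+^2\,dP\ge\frac{3\varepsilon^4V}{16d^2}. \tag{B.5}
$$

**Choice of contraction.** Write $e_\tau(E)=\|M_{E,\tau}-P(E)\gamma_{0,\tau}\|_{L^1}$ and
$$
\mathrm{Err}_\tau=J\,e_\tau(E_0)+\int_0^12t\,e_\tau(E_t)\,dt.
$$
By (B.3), $\mathbb E\,\mathrm{Err}_\tau\le J/50+2d^{-2}$. This is at most $J/16$ for large $d$, because $J\ge3\varepsilon^4/(16d)$.

By Markov's inequality, there is a realization of $\varphi$ that is a contraction and for which the average of $\mathrm{Err}_\tau$ over $\mathcal A'$ is at most $J/8$. Fix this realization, and extend it to $\mathbb R^d$ by (F1).

**Reduction to testing.** We argue in the manner of Ziv and Zakai (1969). Let $\hat a$ be any estimator, with worst-case risk $R$ under the signal law $\varphi_\#P$. Integrate its risk over $a\in\mathcal A$, and substitute $a=\tau-s(x)$ for each $x\in A$. Since $\tau-s(x)\in\mathcal A$ for all $\tau\in\mathcal A'$,
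$$
(a_1-a_0)R\ge\int_{\mathcal A'}R_\tau\,d\tau,\qquad
R_\tau=\int_A\int\big(\hat a(y)-\tau+s(x)\big)^2\,\gamma_{\varphi(x),\tau-s(x)}(dy)\,P(dx).
$$

Fix $\tau$ and let $H_t=\{y:\varsigma(\tau-\hat a(y)-s_*)\ge t\}$. The absolute estimation error is at least $t$ if $x\in E_0$ and $y\in H_t$. It is also at least $t$ if $x\in E_t$ and $y\notin H_t$. These events are disjoint, so
$$
R_\tau\ge\int_0^12t\,\big[M_{E_0,\tau}(H_t)+M_{E_t,\tau}(H_t^c)\big]\,dt.
$$
Multiplying the first summand by $P(E_t)\le1$, we bound the bracket below by
$$
P(E_t)\big[\tfrac14\gamma_{0,\tau}(H_t)-e_\tau(E_0)\big]+P(E_t)\gamma_{0,\tau}(H_t^c)-e_\tau(E_t).
$$
Hence $R_\tau\ge J/4-\mathrm{Err}_\tau$. Since $\mathcal A'$ has half the length of $\mathcal A$, we obtain $R\ge J/16$. By (B.5),
$$
\mathcal R(\varphi_\#P)\ge J/16\gtrsim W_P/d^2.
$$
This proves the lower bound in Theorem 3.1. ∎

## C Proof of the Upper Bound

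By Lemmas A.1 and A.2, it suffices to prove the following.

**Proposition C.1.** *If $P$ satisfies (H), then $\mathcal R(P)\lesssim_K(d+W_P)/d^2$.*

*Proof.* **Truncation.** Suppose $u$ is 1-Lipschitz and $0\le u\le r_P$. Then $\min\{u,2\sqrt{Kd}\}/(2\sqrt K)$ is admissible, so
$$
\operatorname{Var}_P\min\{u^2,4Kd\}\le16K^2W_P. \tag{C.1}
$$
Let $\Omega=\{r_P^2\le4Kd\}$. For $u=r_P$, assumption (H) shows that the left side is at least $\frac12P(\Omega^c)(3Kd)^2$. Hence
$$
P(\Omega^c)\le4W_P/d^2. \tag{C.2}
$$
Put $Q=P(\cdot\mid\Omega)$, so that $Q\le2P$. Let $q_a$ be the density of $Q_a$.

**Pointwise information.** Fix $a\in\mathcal A$ and define
$$
g(x)=\mathrm{KL}(\gamma_{x,a}\|P_a)=-\mathbb E\log p_a(x+\sqrt aZ)-\tfrac d2\log(2\pi ea).
$$
Restricting $P$ to $B(x,r_P(x))$ and using convexity of relative entropy gives
$$
0\le g(x)\le\Big(1+\frac1{2a}\Big)r_P(x)^2. \tag{C.3}
$$
The function $\log p_a(y)+\|y\|^2/(2a)$ is a log-Laplace transform, hence convex. So $g(x)-\|x\|^2/(2a)$ is concave. At each $x$ there is therefore a vector $v$ with
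$$
g(x+z)\le g(x)+\langle v,z\rangle+\frac{\|z\|^2}{2a}\qquad\text{for all }z.
$$
Taking $z=-av$ and using $g\ge0$ gives $\|v\|^2\le2g(x)/a$. Consequently
$$
g(x+z)\le\Big(\sqrt{g(x)}+\frac{\|z\|}{\sqrt{2a}}\Big)^2.
$$
Thus $u=\sqrt{2ag/(1+2a)}$ is 1-Lipschitz, and $u\le r_P$ by (C.3). The truncation in (C.1) is inactive on $\Omega$. Since $Q\le2P$, we conclude that $\operatorname{Var}_Qg\lesssim_KW_P$.

**Variance of the log-likelihood.** Under $P$ we have $\sqrt a\,\nabla\log p_a(Y)=-\mathbb E[Z\mid Y]$. The Gaussian Poincaré inequality gives
$$
\int\operatorname{Var}_Z\big(\log p_a(x+\sqrt aZ)\big)\,Q(dx)\le2a\,\mathbb E_{P_a}\|\nabla\log p_a\|^2\le2d.
$$
By the law of total variance, $\operatorname{Var}_{Q_a}(\log p_a)\lesssim_Kd+W_P$.

For $Y\sim Q_a$, the variable $\xi=\log(p_a/q_a)(Y)$ satisfies $\xi\ge-\log2$ and $\mathbb Ee^\xi=1$. So $\mathbb E\xi^2\le2$, and
$$
\operatorname{Var}_{Q_a}(\log q_a)\lesssim_Kd+W_P. \tag{C.4}
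$$

**Growth of entropy.** Let $h(a)=-\int q_a\log q_a$ and $N(a)=e^{2h(a)/d}/(2\pi e)$. The density $q_a$ is bounded, and
$$
h(a)\le-\int q_a\log p_a=\tfrac d2\log(2\pi ea)+\mathbb E_Qg.
$$
By (C.3), $h$ is finite and $N\le N_*:=a_1\exp\{8K(1+1/(2a_0))\}$ on $\mathcal A$. For $a<a'$ in $\mathcal A$, (F5) gives
$$
h(a')-h(a)=\frac d2\log\frac{N(a')}{N(a)}\ge\frac{d\,(a'-a)}{2N_*}.
$$
The inverse of $h$ therefore extends to a $(2N_*/d)$-Lipschitz function $\chi:\mathbb R\to\mathcal A$.

**The estimator.** Let $q^*(y)=\sup_{a\in\mathcal A}q_a(y)$ and
$$
\hat a(y)=\chi\big(-\log q^*(y)\big).
$$
Since $\|\partial_a\gamma_{0,a}\|_{L^1}=\mathbb E\big|\|Z\|^2-d\big|/(2a)\le\sqrt d/a$, we have
$$
\int q^*\,dy\le\int\sup_{a\in\mathcal A}\gamma_{0,a}\,dy\le1+\sqrt d\,\log(a_1/a_0).
$$
For $Y\sim Q_a$, the variable $\zeta=\log(q^*/q_a)(Y)$ is nonnegative, so $\mathbb E\zeta^2\le\mathbb Ee^\zeta\lesssim\sqrt d$. Combining this with (C.4),
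$$
\mathbb E_{Q_a}(\hat a-a)^2\le\frac{4N_*^2}{d^2}\,\mathbb E\big(-\log q_a(Y)-h(a)-\zeta\big)^2\lesssim_K\frac{d+W_P}{d^2}.
$$
Under $P_a$, the risk is at most this quantity plus $(a_1-a_0)^2P(\Omega^c)$. Inequality (C.2) completes the proof. ∎

## D Proofs of the Consequences

### D.1 The two known regimes

Suppose the support of $P$ is covered by $e^k$ balls of radius $r_0\lesssim1$, where $1\le k\lesssim d$. Partition the support accordingly. Cells of mass below $e^{-k-t}$ have total mass at most $e^{-t}$, so
$$
P\{r_P^2>4r_0^2+k+t\}\le e^{-t}.
$$
This gives (H) and $W_P\le\mathbb Er_P^4\lesssim k^2$.

Suppose instead that $P$ has Poincaré constant $1/\alpha$, as every $\alpha$-strongly log-concave law does. Then $\mathbb E\|X-\mathbb EX\|^2\le d/\alpha$, which gives (H). Every admissible $f$ satisfies $\operatorname{Var}(f^2)\le4\mathbb Ef^2/\alpha\le4\bar k_P/\alpha$.

### D.2 Proof of Corollary 3.2

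For admissible $f$, we have $\operatorname{Var}(f^2)\le\mathbb Ef^4\le d\,\bar k_P$ and $\operatorname{Var}(f^2)\le4d\operatorname{Var}f$. Hence $W_P/d^2\le\min\{\delta,4\omega\}$.

Multiplying a function in the definition of $\omega$ by $\sqrt\delta\le1$ shows that $S_P\ge\delta\,d\,\omega$. Therefore
$$
\delta^2\omega\le\vartheta(P)\lesssim\frac1d+\min\{\delta,\omega\}.
$$
Both claims follow from Theorem 3.1. ∎

### D.3 Proof of Corollary 3.3

Let $Q=\frac12P+\frac12\delta_z$. Then $r_Q(z)^2\le\log2$, so $Q$ satisfies (H) with $K=1$. Also $r_Q^2\le r_P^2+\log2$. Thus $W_Q\le\mathbb E_Qk_Q^2\lesssim1+\mathbb E_Pk_P^2$.

For the reverse bound, $r_Q(x)\ge\min\{r_P(x),\|x-z\|\}$ by (A.1). Hence
$$
W_Q\ge\operatorname{Var}_Qk_Q\ge\tfrac14\,\mathbb E_P\big(\min\{k_P(X),\|X-z\|^2\}-1\big)_+^2.
$$
As $\|z\|\to\infty$, the right side tends to $\frac14\mathbb E_P(k_P-1)_+^2\ge\frac18\mathbb E_Pk_P^2-\frac14$. Apply Theorem 3.1 and Lemma A.2. ∎

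### D.4 Proof of Corollary 3.4

Let $\xi\sim\mathcal N(0,I_m)$, and let $P$ be the law of $(L\xi,0)\in\mathbb R^d$. The class $\mathcal G$ is exactly the set of contractions of $P$. Fix $x=(Lz,0)$.

The Gaussian shift formula, scaling and Markov's inequality give
$$
P\big(B(x,\sqrt{2m})\big)\ge e^{-\|z\|^2/2}\;\mathbb P\{\|\xi\|\le\sqrt{2m}/L\}\ge\tfrac12e^{-\|z\|^2/2}L^{-m}.
$$
So $r_P(x)^2\le2m+\|z\|^2/2+m\log L$. It follows that $\mathbb Er_P^4\lesssim\kappa^2$, and that (H) holds with an absolute $K$.

Bounding the Gaussian density by its maximum gives $P(B(x,r))\le(er^2/(mL^2))^{m/2}$. Thus $u=r_P(x)^2/m$ satisfies $L^2\le ue^{2u+1}\le e^{3u}$. This forces $u\ge\max\{\frac15,\frac23\log L\}$. Since $\kappa\le d$, we obtain $\bar k_P\asymp\kappa$.

The Poincaré inequality gives $W_P\le4L^2\bar k_P$, and also $W_P\le\mathbb Er_P^4\lesssim\kappa^2$. Conversely, the function $\min\{(x_1)_+,\bar k_P^{1/2}\}$ vanishes with probability $1/2$ and is at least $\min\{L,\bar k_P^{1/2}\}$ with probability above $0.15$. Hence $S_P\gtrsim\min\{L^2,\kappa\}$. So $W_P\asymp\kappa\min\{L^2,\kappa\}$, and Theorem 3.1 applies. ∎

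### D.5 Proof of Proposition 3.5

Let $\Pi$ be an orthogonal projection of rank $n=\lfloor d/2\rfloor$. Put $\Pi'=I-\Pi$ and $n'=d-n$, and take $\Phi=\sqrt{1-\eta}\,\Pi+\Pi'$. For $Y=\Phi X+\sqrt aZ$, use
$$
\hat a=\frac1\eta\left(\frac{\|\Pi Y\|^2}{n}-(1-\eta)\frac{\|\Pi'Y\|^2}{n'}\right).
$$
Given $X$, its variance is $\lesssim\eta^{-2}(d+\|X\|^2)/d^2$. Its conditional bias is
$$
\frac{1-\eta}\eta\left(\frac{\|\Pi X\|^2}n-\frac{\|\Pi'X\|^2}{n'}\right),
$$
which does not depend on $a$.

Now draw $\Pi$ uniformly at random. For $x\ne0$, the ratio $\|\Pi x\|^2/\|x\|^2$ has the $\mathrm{Beta}(n/2,n'/2)$ law, with mean $n/d$ and variance at most $1/(2d)$. The squared bias, averaged over $X$ and $\Pi$, is therefore
$$
\lesssim\frac{\mathbb E\|X\|^4}{\eta^2d^3}\le\frac{K^2}{\eta^2d}.
$$
Some $\Pi$ does at least as well as this average. ∎
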